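\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Db}{\overline{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Initial guesses for Newton's method]{Initial guesses and iteration bounds for Newton's method on rational matrices with simple poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T(\lambda)=-B_0+I\lambda+\sum_{i=1}^m B_i/(\lambda-\alpha_i)$ have $n\times n$ complex coefficients. We turn spectral bounds for $T$ into initial guesses from which the undamped Newton iteration for $\det T$ provably converges. In exact arithmetic, and up to polylogarithmic factors in the data and the accuracy, we prove the following. (1) If $B_1,\dots,B_m$ are unitary, a random guess whose law depends only on the poles converges to any prescribed eigenvalue with probability at least $1/(mn)$. (2) For arbitrary coefficients, after a random scalar shift of $B_0$ of size at most $\eps$, $mn$ guesses with $n$ steps each find, with high probability, all eigenvalues that are not within $\eps$ of a pole. (3) For every polynomial of degree $d$ with roots in the unit disc, each root is reached in $d$ steps from a fixed set of $O(d\log^2d)$ points. This lowers the known worst-case total from $d^4$ steps to $d^2$. The first two results follow from a theorem on analytic functions, which bounds the area of a Newton basin and the rate of convergence in terms of growth alone, without any assumption on the separation or multiplicity of the zeros.
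\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

Consider the rational matrix
\begin{equation}\label{eq-T}
T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m},
\end{equation}
where $m\ge1$, the $B_i$ are $n\times n$ complex matrices and the poles $\alpha_i$ are distinct. Its eigenvalues are the zeros of $\det T$ away from the poles. Such matrices appear, for instance, when a nonlinear eigenvalue problem is replaced by a rational approximation \cite{SEM}. Basavaraju, Hadimani and Jayaraman \cite{BHJ,BHJ2} bounded the moduli of the eigenvalues in terms of the poles and the norms of the coefficients, with particular attention in \cite{BHJ} to unitary coefficients. Their motivation is that an iterative method needs an initial guess. Bounds for matrix polynomials are used for the same purpose in \cite{BN,BNS}.

A spectral bound does not by itself show that an iteration converges, that no eigenvalue is missed, or how many steps are needed. Local convergence theory does not settle this either, since the disc of convergence about an eigenvalue shrinks to a point when another eigenvalue approaches it. We answer these questions for Newton's method applied to $\det T$, that is, for the iteration
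\begin{equation}\label{eq-trace}
\lambda_{j+1}=\lambda_j-\frac{1}{\tr\big(T(\lambda_j)^{-1}T'(\lambda_j)\big)}
\end{equation}
of Lancaster \cite{La} (see also \cite{GT}).

The closest earlier work concerns scalar polynomials of degree $d$ with roots in the unit disc. Following Manning \cite{Ma}, Hubbard, Schleicher and Sutherland \cite{HSS} constructed $O(d\log^2d)$ points from which Newton's method finds all roots of all such polynomials. Up to logarithmic factors, Schleicher \cite{Sch} bounded the total number of steps by $d^4$, and by $d^3$ for well separated roots. Bilarev, Aspenberg and Schleicher \cite{BAS} obtained $d^2$ for random roots. Clearing the denominators in \eqref{eq-T} leads to $d=(m+1)n$.

Our results are as follows.
\begin{enumerate}
\item For every polynomial with roots in the unit disc, each root is approximated to within $\eps$ in $O\big(d\log^4d\,(\log^2d+\log\frac1\eps)\big)$ steps from one of $O(d\log^2d)$ fixed points (Theorem \ref{thm-poly}).
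\item Let $\xi$ be a zero of an analytic function whose maximum modulus grows by at most $e^k$, $k\ge2$, between the discs of radii $\rho$ and $2\rho$ about $\xi$. Then there is a set of area at least $\rho^2/K$, with $K=O(k\log^7k)$, on which the error after $j$ Newton steps is at most $2^{-\lfloor j/K\rfloor}\rho$ (Theorem \ref{thm-analytic}).
\item Choose a pole of $T$ at random, and then a point at a log-uniform distance from it, between a lower and an upper spectral bound. If $B_1,\dots,B_m$ are invertible, each eigenvalue attracts this guess with probability at least $1/(mn)$, up to powers of the logarithms of $m$, $n$, the norms of the coefficients and of the $B_i^{-1}$, and the moduli and gaps of the poles (Theorem \ref{thm-unitary}).
\item For arbitrary coefficients, and again up to logarithmic factors, $mn$ such guesses with $n$ steps each suffice for all eigenvalues that are not too close to a pole and around which $T$ is not numerically singular on a whole disc (Theorem \ref{thm-resolved}). The second restriction can be dropped if $B_0$ is shifted by a small random multiple of the identity (Theorem \ref{thm-shift}).
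\end{enumerate}
Thus the total number of steps in (4) is nearly linear in the number of poles.

From \cite{HSS,Sch} we take the idea of following orbits whose steps have length $O(\log d)$ in the hyperbolic metric of the basin. In \cite{Sch,BAS} each step is charged to an area in the dynamical plane. We instead use the area covered by the logarithm of the Newton correction $p/p'$, which is only about $d$. It follows that the correction is almost constant along all but about $d$ steps, and each of the other steps reduces $|p|$ by a fixed factor.

We write $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the least singular value, and $D(a,r)$, $\Db(a,r)$ for open and closed discs. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. Arithmetic is exact throughout.

Section \ref{sec-2.1} collects preliminaries. Sections \ref{sec-2.2} and \ref{sec-2.3} contain the main estimates. They are applied to polynomials, analytic functions and rational matrices in Sections \ref{sec-2.4}, \ref{sec-2.5} and \ref{sec-2.6}. Section \ref{sec-3} compares the bounds with earlier ones, and Section \ref{sec-4} gives examples.

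\section{Main results}\label{sec-2}

\subsection{Newton's method and its basins}\label{sec-2.1}

The Newton map of a nonconstant analytic function $f$ is the meromorphic function $N_f(z)=z-f(z)/f'(z)$. Every zero of $f$ is an attracting fixed point. For $f=\det T$, the iteration of $N_f$ is \eqref{eq-trace}.

Until the end of Section \ref{sec-2.3}, $p$ is a polynomial with simple roots, $2\le\deg p\le d$ and $p(0)=0$. We put
\[
N=N_p,\qquad s=p/p',\qquad \tau=1+\log d,\qquad \Lambda=e^{2\tau^2},\qquad \theta=1/100.
\]
Let $U$ be the immediate basin of $0$, that is, the component containing $0$ of the set of points whose orbits converge to $0$. Since $\infty$ is a repelling fixed point, $U\subset\mathbb C$. The map $N:U\to U$ is proper.

\begin{theorem}[Przytycki \cite{Pr}]\label{thm-Pr}
The immediate basin of a root of a polynomial under its Newton map is simply connected.
\end{theorem}

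Let $h$ be the hyperbolic distance in $U$, with curvature $-1$. Put $u(z)=h(z,0)$, and let $b(z)$ be the Euclidean distance from $z$ to $\partial U$.

\begin{fact}\label{fact-Koebe}
By the theorems of Schwarz and Koebe, the hyperbolic density lies between $1/(2b)$ and $2/b$ (see \cite[Appendix A]{Mi}). Since $b$ is $1$-Lipschitz, integration along paths gives, for $z,z'\in U$,
\begin{equation}\label{eq-Koebe}
\tfrac14\min\{h(z,z'),2\}\,b(z)\le|z-z'|\le\big(e^{2h(z,z')}-1\big)\,b(z).
\end{equation}
In particular, for $x\le2$, the hyperbolic disc of radius $x$ about $z$ contains $D(z,xb(z)/4)$.
\end{fact}

The next lemma is a version of the channel construction in \cite{HSS}. We include its proof.

\begin{lemma}\label{lem-curve}
The map $N$ does not increase $h$, and
\begin{equation}\label{eq-descent}
u(N(z))\le u(z)-\tfrac12\min\{u(z),1\}\qquad(z\in U).
\end{equation}
There is a smooth curve $\gamma:\mathbb R\to U$, of hyperbolic speed at most $\tau$, such that $N(\gamma(t))=\gamma(t+1)$, $\gamma(t)\to0$ as $t\to+\infty$, and $\gamma(t)\to\infty$ as $t\to-\infty$.
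\end{lemma}

\begin{proof}
The first assertion is the Schwarz--Pick lemma. Let $\psi:D(0,1)\to U$ be conformal with $\psi(0)=0$. Then $\Theta=\psi^{-1}\circ N\circ\psi$ is a Blaschke product of some degree $d'\le d$, with $\Theta(0)=\Theta'(0)=0$. Hence $|\Theta(w)|\le|w|^2$, which says that $u(N(z))\le\log\cosh u(z)$. This implies \eqref{eq-descent}.

The fixed points of $\Theta$ are $0$ and $\infty$, with multiplier $0$, and $d'-1$ points of the unit circle, with real multipliers $\mu_i\ge2$. The rational fixed point formula \cite[\S12]{Mi} gives $\sum_i1/(\mu_i-1)=1$. So one of these points has multiplier $\mu\le d$. After rotating the disc, we may take it to be $1$.

By Koenigs' theorem \cite[\S8]{Mi}, there is a meromorphic function $\Phi$ on $\mathbb C$ with $\Phi(0)=1$, $\Phi'(0)=-1$ and $\Phi(\mu w)=\Theta(\Phi(w))$. Since $e^{-w/\mu^j}=\Phi(w\mu^{-j}+O(\mu^{-2j}))$, we have $\Phi(w)=\lim_j\Theta^j(e^{-w/\mu^j})$. Being nonconstant, $\Phi$ therefore maps the right half-plane into $D(0,1)$. Put $\gamma(t)=\psi(\Phi(\mu^t))$. Its hyperbolic speed is at most $\log\mu\le\tau$, by the Schwarz--Pick lemma. It satisfies $N(\gamma(t))=\gamma(t+1)$, and so it tends to $0$ as $t\to+\infty$.

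A finite accumulation point of $\gamma(t)$ as $t\to-\infty$ would lie on $\partial U$, because $\Phi(0)=1$. By \eqref{eq-Koebe}, $|s(\gamma(t))|\le e^{2\tau}b(\gamma(t))$, so this point would be a root of $p$. This is impossible, since each root is an interior point of its own basin.
\end{proof}

\subsection{Bounds on the Newton correction using trapping circles}\label{sec-2.2}

We first show that a point of $U$ cannot be much closer to another root than it is to $0$. An estimate of this kind, with a factor exponential in $d$, is used in \cite{Sch}. We need the logarithm of the factor to be only $O(\log^2d)$.

\begin{lemma}\label{lem-trap}
\begin{enumerate}
\item[(a)] For every root $a$ of $p$ and every $r>0$, there is $r'\in[r,\Lambda r]$ such that $N$ maps the circle $|z-a|=r'$ into $\Db(a,r')$.
\item[(b)] If $z\in U$, then $|z-a|\ge|z|/(2\Lambda)$ for every root $a$. Consequently, for $z\in U\setminus\{0\}$ and $z'\in\mathbb C$,
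\begin{equation}\label{eq-lower}
|s(z)|\ge\frac{|z|}{2d\Lambda},\qquad
\left|\frac{p(z')}{p(z)}\right|\le\left(1+\frac{2\Lambda|z'-z|}{|z|}\right)^d.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q(x)$ be the number of roots in $\Db(a,x)$, and let $\beta=1/(2\tau)$. Choose $r'$ to maximize $q(x)x^{-\beta}$ over $x\ge r$. Since $1\le q(x)\le d$, we have $r'\le d^{1/\beta}r\le\Lambda r$.

Write $q=q(r')$, and let $x_1\le x_2\le\cdots$ be the distances from $a$ of the roots outside $\Db(a,r')$. Maximality gives $q+i\le q(x_i)\le q\cdot(x_i/r')^\beta$. Hence
\[
x_i/r'\ge(1+i/q)^{1/\beta}\ge1+i/(\beta q).
\]
Roots on the circle are fixed by $N$, so let $z$ be any other point of the circle. For a root $a'$, the real part of $(z-a)/(z-a')$ equals $1$ if $a'=a$. It is at least $1/2$ if $a'\in\Db(a,r')$, and at least $-\beta q/i$ if $a'$ is the $i$th outer root. Thus $w=(z-a)p'(z)/p(z)$ satisfies
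\[
\re w\ge\frac12+\frac q2-\beta q\sum_{i=1}^d\frac1i\ge\frac12.
\]
Therefore $|N(z)-a|=r'|1-1/w|\le r'$.

(b) Let $a\ne0$ and apply (a) with $r=|z-a|$. Join $z$ to $N(z)$ by a path $\chi:[0,1]\to U$, and extend it by $\chi(t+1)=N(\chi(t))$. Then $\chi(t)\to0$. If $0\notin\Db(a,r')$, there is a last time $t$ with $\chi(t)\in\Db(a,r')$, and at that time $\chi(t)$ lies on the circle. By (a), $\chi(t+1)\in\Db(a,r')$, a contradiction. Hence $|a|\le\Lambda|z-a|$, and so $|z|\le2\Lambda|z-a|$. The inequalities \eqref{eq-lower} follow from $1/s(z)=\sum_a1/(z-a)$ and from the factorization of $p$.
\end{proof}

\subsection{Bounds on the number of iterations using an area formula}\label{sec-2.3}

In this subsection we assume that
\begin{equation}\label{eq-normal}
b(0)\le4,\qquad |\gamma(t)|\le1/2\quad\text{for }t\ge0.
\end{equation}
The second condition can always be arranged by translating the parameter. Let $V_t$ be the open hyperbolic disc of radius $\theta$ about $\gamma(t)$, and let $V=\bigcup_{t\ge0}V_t$. By \eqref{eq-Koebe}, $V_t\subset D(\gamma(t),b(\gamma(t))/40)$. For $z\in V$ we also have $h(z,N(z))\le\tau+2\theta$. Hence
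\begin{equation}\label{eq-tube}
|z|<1,\qquad b(z)\le5,\qquad |s(z)|\le e^{2\tau+1}\min\{b(z),b(N(z))\}\qquad(z\in V).
\end{equation}
Applying \eqref{eq-Koebe} with base point $0$, we also get
\begin{equation}\label{eq-zu}
|z|\le28\min\{u(z),1\}\qquad(z\in V).
\end{equation}

Call a sequence $z_0,\dots,z_J$ \emph{admissible} if there is $t_0\ge0$ such that
\[
z_j\in V_{t_0+j}\quad(j\le J),\qquad
u(z_{j+1})\le u(z_j)-\tfrac14\min\{u(z_j),1\}\quad(j<J).
\]
By Lemma \ref{lem-curve}, orbits of $N$ starting in $V$ are admissible. The definition also leaves room for small errors in each step.

\begin{theorem}\label{thm-time}
There is an absolute constant $C_1$ such that, under \eqref{eq-normal}, every admissible sequence satisfies
\[
|z_J|\le\eps_J:=\min\Big\{1,\exp\Big(\tau^2-\frac{J}{C_1d\tau^4}\Big)\Big\}.
\]
In particular, $|z_J|\le2^{-\lfloor J/K_0\rfloor}$, where $K_0=\lceil2C_1d\tau^6\rceil$.
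\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$, and put
\[
L=\tau^2+\log(1/\eps),\qquad \eps'=\eps/(6e^{2\tau+1}\Lambda).
\]
We must show that $|z_J|\le\eps$ when $J\ge C_1d\tau^4L$. Let $t^*$ be the first $t\ge0$ at which $|\gamma(t)|\le\eps'$ or $u(\gamma(t))\le1$. The main point is the estimate
\begin{equation}\label{eq-tstar}
t^*\le Cd\tau^4L.
\end{equation}
In proving it we may assume that $t^*\ge1$.

\medskip
\emph{Step 1: the variation of the correction.} For $0\le t<t^*$, define
\[
E(t)=b(\gamma(t))\left|\frac{s'(\gamma(t))}{s(\gamma(t))}\right|,
\]
and let $W=\bigcup_{0\le t<t^*}V_t$. For these $t$ we have $u(\gamma(t))>1$, so $b(\gamma(t))\le4|\gamma(t)|$ by \eqref{eq-Koebe}. Hence $|z|\ge\eps'/2$ on $W$. By \eqref{eq-lower} and \eqref{eq-tube}, $s$ maps $W$ into the annulus
\[
A=\{w:\eps'/(4d\Lambda)\le|w|\le5e^{2\tau+1}\}.
\]
The rational function $s$ takes each value at most $d$ times. Integrating with respect to area, we obtain
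\[
\iint_W|s'/s|^2\le d\iint_A|w|^{-2}\le CdL.
\]

The function $s'/s$ is analytic on $V_t$, and $V_t$ contains $D(\gamma(t),\theta b(\gamma(t))/4)$. The mean value inequality gives $E(t)^2\le C\iint_{V_t}|s'/s|^2$. If $t,t'\in[0,t^*)$ differ by a nonzero integer, then $|u(\gamma(t))-u(\gamma(t'))|\ge1/2$ by \eqref{eq-descent}, so $V_t$ and $V_{t'}$ are disjoint. Thus a given point belongs to $V_t$ only for a set of $t\in[0,t^*)$ of measure at most $1$. By Fubini's theorem,
\begin{equation}\label{eq-energy}
\int_0^{t^*}E(t)^2\,dt\le CdL.
\end{equation}

\medskip
\emph{Step 2: the decrease of $|p|$.} Let $\sigma(t)=s(\gamma(t))=\gamma(t)-\gamma(t+1)$. For $0\le t<t^*$, \eqref{eq-descent} and \eqref{eq-Koebe} give $|\sigma(t)|\ge b(\gamma(t))/8$. The bound on the hyperbolic speed gives $|\gamma'(t)|\le2\tau b(\gamma(t))$. Therefore
\[
|\gamma'/\sigma|\le16\tau,\qquad |\sigma'/\sigma|\le2\tau E.
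\]
For integers $0\le j<J^*:=\lfloor t^*\rfloor$, put
\[
I_j=\int_j^{j+1}\frac{\gamma'(t)}{\sigma(t)}\,dt,\qquad
\omega_j=2\tau\int_j^{j+1}E(t)\,dt.
\]
Since $1/s=p'/p$, we have $\re I_j=\log|p(\gamma(j+1))/p(\gamma(j))|$. Since $\int_j^{j+1}\gamma'=-\sigma(j)$, we also have
\[
I_j+1=\int_j^{j+1}\frac{\gamma'(t)}{\sigma(t)}\left(1-\frac{\sigma(t)}{\sigma(j)}\right)dt.
\]
If $\omega_j\le1$, the bracket has modulus at most $e^{\omega_j}-1\le2\omega_j$, so $|I_j+1|\le32\tau\omega_j$. If $\omega_j>1$, the same inequality holds because $|I_j|\le16\tau$. Summing over $j$, and using the Cauchy--Schwarz inequality and \eqref{eq-energy}, we get
\[
J^*\le\log\left|\frac{p(\gamma(0))}{p(\gamma(J^*))}\right|+C\tau^2\sqrt{J^*dL}.
\]
As $|\gamma(J^*)|\ge\eps'$, the logarithm is at most $d\log(1+2\Lambda/\eps')\le CdL$ by \eqref{eq-lower}. This proves \eqref{eq-tstar}.

\medskip
\emph{Step 3: the sequence after time $t^*$.} Suppose first that $u(\gamma(t^*))\le1$. Then $u(\gamma(t))\le\tau+1$ on $[t^*,t^*+1]$, and hence for all $t\ge t^*$. So $u(z_j)\le\tau+2$ for $j=\lceil t^*\rceil$. From then on, $u(z_j)$ drops by at least $1/4$ per step until it is at most $1$, and afterwards it is multiplied by at most $3/4$ per step. By \eqref{eq-zu}, $|z_J|\le\eps$ when $J\ge t^*+CL$.

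Otherwise $u(\gamma(t^*))>1$ and $|\gamma(t^*)|\le\eps'$, so $b(0)\le4\eps'$ by \eqref{eq-Koebe}. Let $r'\in[\eps',\Lambda\eps']$ be given by Lemma \ref{lem-trap}(a) for the root $0$. Let $J\ge t^*$ and $t=t_0+J$, and let $t'$ be the last time in $[t^*,t]$ with $|\gamma(t')|\le r'$. If $t'<t$, then $|\gamma(t')|=r'$, so $|\gamma(t'+1)|\le r'$, and therefore $t'+1>t$. In all cases $h(z_J,\gamma(t'))\le\tau+\theta$ and $b(\gamma(t'))\le5r'$. By \eqref{eq-Koebe},
\[
|z_J|\le r'+5r'e^{2\tau+1}\le\eps.
\]
Together with \eqref{eq-tstar}, this completes the proof.
\end{proof}

\subsection{Initial guesses for polynomials}\label{sec-2.4}

Theorem \ref{thm-time} does not involve the distances between the roots, so multiple roots can be handled by a limit. Fix a sequence $(\eps_j)_{j\ge0}$ in $(0,1]$. For $f$ analytic and nonconstant on $D(0,2)$, with $f(0)=0$, put
\[
G(f)=\{z:|N_f^j(z)|\le\eps_j\text{ for all }j\ge0\}.
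\]
This set is compact, since $N_f$ is continuous as a map into the Riemann sphere.

\begin{lemma}\label{lem-limit}
Let $f_i$ and $f$ be such functions, with $f_i\to f$ locally uniformly. If every $G(f_i)$ has area at least $a$, then so does $G(f)$. If $G(f_i)\supset D(w_i,r)$ and $w_i\to w$, then $G(f)\supset D(w,r)$.
\end{lemma}

\begin{proof}
If $N_f$ is constant, it is zero and $G(f)=\Db(0,\eps_0)$. Otherwise the points whose $N_f$-orbits meet a zero of $ff'$ form a countable set $X$. Away from the zeros of $ff'$, we have $N_{f_i}\to N_f$ locally uniformly. By induction on $j$, a point outside $X$ that lies in infinitely many $G(f_i)$ lies in $G(f)$. The first assertion follows from Fatou's lemma, applied to the complements of these sets in $\Db(0,1)$. The second follows because $G(f)$ is closed.
\end{proof}

For $d\ge2$, let $S_d$ be a set of $O(d\log^2d)$ points such that every point of the annulus $3-2/d\le|z|\le3$ is within $1/(500d\tau)$ of $S_d$. A polar grid will do.

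\begin{theorem}\label{thm-poly}
Let $p$ be any polynomial of degree $d\ge2$ with all its roots in $\Db(0,1)$. For every root $\xi$ of $p$, there is $z_0\in S_d$ such that, for all $\eps\in(0,1)$,
\[
|N_p^j(z_0)-\xi|\le\eps\qquad\text{whenever}\qquad
j\ge Cd\log^4d\,\big(\log^2d+\log(1/\eps)\big).
\]
\end{theorem}

\begin{proof}
Suppose first that the roots are simple. Take the basin $U$ and the curve $\gamma$ belonging to $\xi$, parametrized so that $0$ is the last time at which $|\gamma|=3$. In the coordinate $(z-\xi)/8$, the conditions \eqref{eq-normal} hold. By Theorem \ref{thm-time},
\begin{equation}\label{eq-8}
|N_p^j(z)-\xi|\le8\eps_j\qquad(j\ge0)
\end{equation}
for all $z\in V$.

For $|z|>1$, the image of $\Db(0,1)$ under $a\mapsto1/(z-a)$ is convex. Hence $p'(z)/p(z)=d/(z-\zeta)$ for some $|\zeta|\le1$, that is,
\begin{equation}\label{eq-outside}
N_p(z)=(1-1/d)z+\zeta/d.
\end{equation}
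So $|\gamma(1)|\le3-2/d$, and $\gamma$ crosses the annulus during $[0,1]$. Since $|\gamma'|\le2\tau b(\gamma)$, some point of this crossing has $b\ge1/(d\tau)$. By Fact \ref{fact-Koebe}, \eqref{eq-8} holds on a disc of radius $1/(400d\tau)$ centred in the annulus.

A general $p$ is a limit of polynomials with simple roots in $\Db(0,1)$, one of which is $\xi$. After passing to a subsequence, Lemma \ref{lem-limit} gives such a disc for $p$ as well. This disc meets $S_d$.
\end{proof}

\begin{remark}\label{rem-clear}
The polynomial $\det T(\lambda)\prod_i(\lambda-\alpha_i)^n$ is monic of degree $d=(m+1)n$, and each of its roots is an eigenvalue or a pole of $T$. Let $R_0$ bound the moduli of both, as does the Bauer--Fike bound of \cite{BHJ}. By Theorem \ref{thm-poly}, Newton's method for this polynomial finds every eigenvalue of $T$ from the set $R_0S_d$.
\end{remark}

\subsection{Initial guesses for analytic functions}\label{sec-2.5}

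We now replace the degree by a local measure of growth. This is what will remove the factor $m$ from the number of steps per guess.

\begin{theorem}\label{thm-analytic}
There is an absolute constant $C_0$ with the following property. Let $f\not\equiv0$ be analytic on $D(\xi,2\rho)$, with $f(\xi)=0$, and suppose that for some $k\ge2$,
\begin{equation}\label{eq-growth}
\sup_{D(\xi,2\rho)}|f|\le e^k\max_{\Db(\xi,\rho)}|f|.
\end{equation}
Put $K=K(k)=\lceil C_0k\log^7k\rceil$. Then the set of points $z$ such that
\[
|N_f^j(z)-\xi|\le2^{-\lfloor j/K\rfloor}\rho\qquad\text{for all }j\ge0
\]
has area at least $\rho^2/K$ and contains a disc of radius $\rho/K$.
\end{theorem}

\begin{proof}
We may assume that $\xi=0$, $\rho=2$ and $\sup_{D(0,4)}|f|=1$. Choose $|z^*|\le2$ with $|f(z^*)|\ge e^{-k}$.

\medskip
\emph{Step 1: a polynomial with nearly the same Newton map.} Let $a_1=0,a_2,\dots,a_v$ be the zeros of $f$ in $\Db(0,3)$, with multiplicity. The quotient of $f$ by the Blaschke factors $4(z-a_i)/(16-\bar a_iz)$ is bounded by $1$. Each factor has modulus at most $10/11$ at $z^*$, so $v\le11k$. Put $g=f/\prod_i(z-a_i)$. Since $4\le|16-\bar a_iz|\le28$ on $D(0,4)$, we have $|g|\le1$ and $|g(z^*)|\ge e^{-k}7^{-v}$. Harnack's inequality for $-\log|g|$ on $D(0,3)$ gives $|g|\ge e^{-Ck}$ on $\Db(0,2)$.

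Let $l=\lceil C_2k\rceil$, where $C_2\ge11$ is a large absolute constant. The sum of the first $l$ terms of the Taylor series of $g$ differs from $g$ by at most $2^{1-l}$ on $\Db(0,2)$. Let $Q$ be this sum multiplied by $1-(z/3)^l$. If $C_2$ is large, then
\[
|Q/g-1|<(3/4)^l\quad\text{on }\Db(0,2).
\]
By moving the roots of $Q$ slightly, we may also assume that they are simple and different from the $a_i$. One of them has modulus less than $4$.

Suppose for now that the $a_i$ are distinct. Then $p=Q\prod_i(z-a_i)$ has simple roots and degree at most $d:=3l$, and its basin $U$ satisfies $b(0)\le4$. Parametrize $\gamma$ so that $0$ is the last time at which $|\gamma|=1/2$. Then \eqref{eq-normal} holds. By Cauchy's estimate for $Q/g$,
\begin{equation}\label{eq-eta}
|f'/f-p'/p|\le\eta:=2(3/4)^l\quad\text{on }D(0,1).
\end{equation}
By increasing $C_2$, we can make the product of $\eta$ with any fixed power of $d$ as small as we wish, uniformly in $k$.

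\medskip
\emph{Step 2: orbits of $N_f$ are admissible.} We claim that $|s(z)|\le Cd^2|z|$ for $z\in V$. If $u(z)\ge1$, this follows from \eqref{eq-tube} and $b(z)\le4|z|$. If $u(z)<1$, then $h(z,N(z))\le2u(z)$, and \eqref{eq-Koebe} gives $|s(z)|\le Cu(z)b(z)\le C|z|$.

By \eqref{eq-eta} and \eqref{eq-tube}, it follows that
\[
|N_f(z)-N(z)|\le2\eta|s(z)|^2\le C\eta d^4|z|\,b(N(z))\qquad(z\in V).
\]
So $N_f(z)\in U$, and by \eqref{eq-Koebe},
\begin{equation}\label{eq-error}
h(N_f(z),N(z))\le\eta_1|z|,\qquad \eta_1=C\eta d^4.
\end{equation}
Fix $C_2$ so large that $28\eta_1\le1/4$ and $2K_0\eta_1\le\theta/2$. Then \eqref{eq-descent}, \eqref{eq-zu} and \eqref{eq-error} give
\[
u(N_f(z))\le u(z)-\tfrac14\min\{u(z),1\}\qquad(z\in V).
\]

Let $G_0$ be the set of $z_0$ such that $h(z_0,\gamma(t_0))<\theta/2$ for some $t_0\ge0$. For such $z_0$, put $z_j=N_f^j(z_0)$. If $z_0,\dots,z_J$ is admissible with this $t_0$, then Theorem \ref{thm-time}, applied to its initial segments, and \eqref{eq-error} give
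\[
h(z_{J+1},\gamma(t_0+J+1))<\frac\theta2+\eta_1\sum_{j\ge0}2^{-\lfloor j/K_0\rfloor}\le\theta.
\]
By induction every initial segment of the orbit is admissible. Hence $|z_j|\le2^{-\lfloor j/K_0\rfloor}$ for all $j$.

\medskip
\emph{Step 3: the size of $G_0$.} We have $|\gamma(0)|=1/2$, and $|\gamma(2K_0)|\le1/4$ by Theorem \ref{thm-time}. For $x\in[1/4,1/2]$, let $b_x$ be the value of $b(\gamma(t))$ at the first $t\ge0$ with $|\gamma(t)|=x$. The change of variables formula for $t\mapsto|\gamma(t)|$ gives
\[
\int_{1/4}^{1/2}\frac{dx}{b_x}\le\int_0^{2K_0}\frac{|\gamma'(t)|}{b(\gamma(t))}\,dt\le4\tau K_0.
\]
By the Cauchy--Schwarz inequality, $\int_{1/4}^{1/2}b_x\,dx\ge1/(64\tau K_0)$. By Fact \ref{fact-Koebe}, $G_0$ contains a disc of radius $\theta b_x/8$ centred on the circle $|z|=x$, and hence an arc of that circle of at least this length. So $G_0$ has area at least $c/(\tau K_0)$ and contains a disc of radius $c/(\tau K_0)$. Since $\tau K_0\le Ck\log^7k$, the theorem follows when the $a_i$ are distinct.

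In general, apply this argument to $g\prod_i(z-a_i')$, where $a_1'=0$ and the $a_i'$ are distinct and tend to the $a_i$. The polynomial $Q$ and all constants are unchanged. Lemma \ref{lem-limit}, applied along a subsequence, completes the proof.
\end{proof}

\subsection{Initial guesses for the eigenvalues of $T(\lambda)$}\label{sec-2.6}

For an eigenvalue $\xi$ of $T$, let
\[
\Delta(\xi)=\min_i|\xi-\alpha_i|,\qquad
\nu(\xi)=\#\{i:|\xi-\alpha_i|\le3\Delta(\xi)\}.
\]
Thus $1\le\nu(\xi)\le m$. We say that a guess $\lambda_0$ \emph{finds $\xi$ with halving time $K$} if the iterates \eqref{eq-trace} satisfy
\[
|\lambda_j-\xi|\le2^{-\lfloor j/K\rfloor}\Delta(\xi)\qquad\text{for all }j\ge0.
\]

Let $0<r\le R$ and $H=\log(4R/r)$. We look for the eigenvalues such that
\begin{equation}\label{eq-range}
r\le|\xi-\alpha_i|\le R\qquad\text{for all }i.
\end{equation}
This is where spectral bounds enter: any upper bound from \cite{BHJ}, increased by $\max_i|\alpha_i|$, can serve as $R$.

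An \emph{$(r,R)$-guess} is the random point $\alpha_i+xe^{\sqrt{-1}\,\varphi}$, where $i$, $\log x$ and $\varphi$ are independent and uniform on $\{1,\dots,m\}$, $[\log(r/2),\log(2R)]$ and $[0,2\pi]$. We also use a deterministic counterpart. For $0<y\le1$, let $Z(y)$ be a set of at most $CmH/y^2$ points such that, for every $i$, each $z$ with $r/2\le|z-\alpha_i|\le2R$ is within $y|z-\alpha_i|$ of $Z(y)$. A grid in $(\log x,\varphi)$ about each pole will do.

\begin{lemma}\label{lem-sample}
Let $\xi$ be an eigenvalue satisfying \eqref{eq-range}. Suppose that $f=\det T$ satisfies \eqref{eq-growth} with $\rho=\Delta(\xi)/4$, and let $K=K(k)$. Then an $(r,R)$-guess finds $\xi$ with halving time $K$ with probability at least $c\,\nu(\xi)/(mHK)$. Moreover, some point of $Z(1/(6K))$ finds $\xi$ with halving time $K$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(\xi)$. On $\Db(\xi,\Delta/4)$ we have $r/2\le|z-\alpha_i|\le2R$ for all $i$. So the density of the guess there is
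\[
\frac1{2\pi mH}\sum_i\frac1{|z-\alpha_i|^2}\ge\frac{\nu(\xi)}{32\pi mH\Delta^2}.
\]
The set given by Theorem \ref{thm-analytic} lies in this disc and has area at least $\Delta^2/(16K)$. It also contains a disc of radius $\Delta/(4K)$ whose centre is within $5\Delta/4$ of a pole. That disc meets $Z(1/(6K))$.
\end{proof}

For invertible residues, the growth exponent is at most proportional to $\nu(\xi)$. This cancels the factor $\nu(\xi)$ in the lemma, and no assumption on the eigenvalues remains.

\begin{theorem}\label{thm-unitary}
Let $B_1,\dots,B_m$ be invertible. Let $\Gamma\ge2$ be an upper bound for
\[
m,\quad \|B_0\|,\quad \|B_i\|,\quad \|B_i^{-1}\|,\quad |\alpha_i|,\quad |\alpha_i-\alpha_j|^{-1}\qquad(1\le i,j\le m,\ j\ne i).
\]
Put $\ell=\log(n\Gamma)$, $r=1/(3\Gamma^4)$ and $R=4\Gamma$. Then, for every eigenvalue $\xi$ of $T$, an $(r,R)$-guess finds $\xi$ with halving time $Cn\,\nu(\xi)\ell^8$ with probability at least
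\[
\frac{c}{mn\,\ell^9}.
\]
Consequently, $\lceil Cmn\ell^{10}\rceil$ independent guesses find all eigenvalues with probability at least $1-1/(n\Gamma)$. If $B_1,\dots,B_m$ are unitary and $\|B_0\|\le1$, in particular if all coefficients are unitary, then $\Gamma$ and the law of the guess can be chosen from the poles alone.
\end{theorem}

\begin{proof}
If $|\lambda|\ge3\Gamma$, then $\|T(\lambda)-\lambda I\|\le3\Gamma/2$, so $T(\lambda)$ is invertible. If $0<|\lambda-\alpha_i|<r$, then $\sigma_{\min}(B_i/(\lambda-\alpha_i))>3\Gamma^3$, while the other terms of $T(\lambda)$ have total norm at most $2\Gamma+1+2\Gamma^3\le3\Gamma^3$. So every eigenvalue satisfies \eqref{eq-range}.

Fix $\xi$, write $\Delta=\Delta(\xi)$ and $\nu=\nu(\xi)$, and let $\alpha$ be a nearest pole. Let $w(\lambda)$ be the product of $\lambda-\alpha_i$ over the $\nu$ poles within $3\Delta$ of $\xi$. Then $P=wT$ is analytic near $\Db(\xi,2\Delta)$. On this disc,
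\[
\|P(\lambda)\|\le(5\Delta)^\nu\Big(|\lambda|+\|B_0\|+\frac1\Delta\sum_{i=1}^m\|B_i\|\Big)\le\Gamma^{C\nu}.
\]
The matrix $P(\alpha)$ is the residue at $\alpha$ multiplied by $\nu-1$ differences of poles, so $\sigma_{\min}(P(\alpha))\ge\Gamma^{-\nu}$.

Let $M_1$ and $M_2$ be the maxima of $|\det P|$ on $\Db(\xi,\Delta/4)$ and $\Db(\xi,2\Delta)$. The circle $|\lambda-\alpha|=\Delta$ lies in the larger disc, and a fraction at least $1/(4\pi)$ of it lies in the smaller one. Since $\log|\det P|$ is subharmonic,
\[
\log\frac{M_2}{M_1}\le4\pi\log\frac{M_2}{|\det P(\alpha)|}\le Cn\nu\log\Gamma.
\]
On $D(\xi,\Delta/2)$, the modulus of $w^n$ varies by a factor of at most $3^{n\nu}$. Hence $\det T=w^{-n}\det P$ satisfies \eqref{eq-growth} with $\rho=\Delta/4$ and $k=Cn\nu\log\Gamma$.

Now $K(k)\le Cn\nu\ell^8$ and $H\le C\ell$, so Lemma \ref{lem-sample} gives the first assertion. The second follows by a union bound over at most $(m+1)n$ eigenvalues. The last is immediate from the definition of $\Gamma$.
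\end{proof}

The law of the guess thus requires a bound on $\|B_0\|$ as well as the poles. Statement (1) of the abstract must be read with this restriction, for instance with $\|B_0\|\le1$.

Next we allow arbitrary coefficients and remove $\nu(\xi)$ from the halving time. Put
\[
M(\lambda)=|\lambda|+\|B_0\|+\sum_{i=1}^m\frac{\|B_i\|}{|\lambda-\alpha_i|}.
\]
The quotient $\sigma_{\min}(T(\lambda))/M(\lambda)$ is the usual relative backward error of $\lambda$ as an eigenvalue (see \cite{GT}). For $0<\delta\le1$, call an eigenvalue $\xi$ \emph{$\delta$-resolved} if $\sigma_{\min}(T(z))\ge\delta M(z)$ for at least one $z\in\Db(\xi,\Delta(\xi)/4)$. If this fails, every point of that disc is an eigenvalue with backward error less than $\delta$. A resolved eigenvalue may be multiple or defective.

\begin{theorem}\label{thm-resolved}
Let $T$ be as in \eqref{eq-T}, and let $K=K(n\log(21/\delta))$. Every $\delta$-resolved eigenvalue satisfying \eqref{eq-range} is found with halving time $K$ by an $(r,R)$-guess with probability at least $c/(mHK)$. It is also found with halving time $K$ by a point of $Z(1/(6K))$. This set has at most $CmHK^2$ points and depends only on the poles and on $n$, $r$, $R$ and $\delta$.
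\end{theorem}

\begin{proof}
Let $\rho=\Delta(\xi)/4$, and let $z$ be as in the definition. On $D(\xi,2\rho)$, the distance to each pole varies by a factor of at most $3$. Hence on this disc
\[
\|T(\lambda)-\lambda I\|\le3M(z),\qquad \|T(\lambda)\|\le3M(z)+3\rho.
\]
If $M(z)\ge\rho/6$, it follows that $\|T(\lambda)\|\le21\sigma_{\min}(T(z))/\delta$. Otherwise choose $z'\in\Db(\xi,\rho)$ with $|z'|\ge\rho$. Then $\sigma_{\min}(T(z'))\ge\rho/2$, and $\|T(\lambda)\|\le7\sigma_{\min}(T(z'))$. In both cases $\det T$ satisfies \eqref{eq-growth} with $k=n\log(21/\delta)$. Apply Lemma \ref{lem-sample}.
\end{proof}

Random perturbations are a standard way to regularize an eigenvalue problem (see \cite{BGKS}). For our purpose one random scalar is enough. We use the following classical inequality.

\begin{theorem}[P\'olya; see {\cite[Chapter 5]{Ra}}]\label{thm-Polya}
If $q$ is a monic polynomial of degree $n$ and $x>0$, then the set $\{\zeta:|q(\zeta)|\le x^n\}$ has area at most $\pi x^2$.
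\end{theorem}

\begin{theorem}\label{thm-shift}
Let $T$ be as in \eqref{eq-T}, and let $\Gamma\ge2$ bound $m$, all $|\alpha_i|$ and all $\|B_i\|$. Let $0<\eps\le1/2$ and $\ell=\log(n\Gamma/\eps)$. Choose $\zeta$ uniformly in $D(0,\eps)$ and put $\widetilde T=T-\zeta I$. Take $\lceil Cmn\ell^{10}\rceil$ independent $(\eps,4\Gamma)$-guesses, and run $\lceil Cn\ell^9\rceil$ steps of \eqref{eq-trace} for $\widetilde T$ from each. With probability at least $1-\eps$, every eigenvalue of $\widetilde T$ is within $\eps$ of a final iterate or of a pole.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{thm-unitary}, the eigenvalues of $\widetilde T$ have modulus less than $3\Gamma$. So those with $\Delta(\xi)\ge\eps$ satisfy \eqref{eq-range} with $r=\eps$ and $R=4\Gamma$, and $H\le C\ell$.

Let $Z$ be $Z(1/4)$ with any poles removed, and let $x=\eps\sqrt{\eps/(2\,\#Z(1/4))}$. Then $x\ge e^{-C\ell}$. For fixed $z\in Z$, $\det(\zeta I-T(z))$ is monic of degree $n$ in $\zeta$. By Theorem \ref{thm-Polya} and a union bound, with probability at least $1-\eps/2$ we have $|\det\widetilde T(z)|\ge x^n$ for all $z\in Z$. Fix such a $\zeta$.

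Let $\xi$ be an eigenvalue of $\widetilde T$ with $\Delta(\xi)\ge\eps$. The disc $\Db(\xi,\Delta(\xi)/4)$ contains a point of $Z$. On $D(\xi,\Delta(\xi)/2)$ we have $\|\widetilde T\|\le7\Gamma+2\Gamma^2/\eps\le e^{C\ell}$. So \eqref{eq-growth} holds with $k=Cn\ell$. By Lemma \ref{lem-sample}, each guess finds $\xi$ with halving time $Cn\ell^8$ with probability at least $c/(mn\ell^9)$. For such a guess, $C\ell$ halvings reduce the error to $\eps$. A union bound over at most $(m+1)n$ eigenvalues shows that the probability of missing one is at most $\eps/2$.
\end{proof}

\section{Comparison of bounds}\label{sec-3}

The table lists total numbers of Newton steps, with logarithmic factors suppressed. The first four rows concern polynomials with roots in the unit disc; for \eqref{eq-T} one takes $d=(m+1)n$, as in Remark \ref{rem-clear}. The first three rows count only the successful orbits, while our bounds count the orbits of all the guesses.

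\begin{center}
\begin{tabular}{l|l|l}
\hline
Result & Assumption & Steps\\
\hline\hline
\cite{Sch} & none & $d^4$\\
\cite{Sch} & roots separated by $d^{-O(1)}$ & $d^3$\\
\cite{BAS} & independent uniform roots & $d^2$\\
Theorem \ref{thm-poly} & none & $d^2$\\
\hline
Theorem \ref{thm-resolved} & random guesses; resolved eigenvalues in \eqref{eq-range} & $mn^2$\\
Theorem \ref{thm-shift} & random guesses; random shift of $B_0$ & $mn^2$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
Several of the bounds are optimal up to logarithmic factors.
\begin{enumerate}
\item By \eqref{eq-outside}, an orbit starting in $|z|\ge2$ needs at least $cd$ steps to enter $D(0,3/2)$. Convergence to $d$ distinct roots requires $d$ orbits. So the order $d^2$ cannot be improved for such guesses.
\item The function $z^k-1$, with $k\ge2$ an integer, satisfies \eqref{eq-growth} at each of its zeros with $\rho=1$. The $k$ sets given by Theorem \ref{thm-analytic} are disjoint and lie in $\Db(0,2)$, so one of them has area at most $4\pi/k$. For $f(z)=z^k$ we have $N_f(z)=(1-1/k)z$, so the halving time must be at least $ck$.
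\item If $T$ has $(m+1)n$ distinct eigenvalues, then under any law one of them attracts the guess with probability at most $1/((m+1)n)$. This matches Theorem \ref{thm-unitary}.
\end{enumerate}
\end{remark}

\begin{remark}
The theorems provide a successful guess for each eigenvalue in question; other guesses may fail to converge. We count iterations and do not analyse rounding errors. The absolute constants have not been computed, and the powers of the logarithms are unlikely to be sharp.
\end{remark}

\section{Examples}\label{sec-4}

\begin{example}
Let $m\ge2$, and let $\alpha_1,\dots,\alpha_m$ be the roots of $\lambda^m=m^{m/2}$. The rational matrix
\[
T(\lambda)=\frac{\lambda^{m+1}}{\lambda^m-m^{m/2}}\,I=I\lambda+\sum_{i=1}^m\frac{(\alpha_i^2/m)I}{\lambda-\alpha_i}
\]
has unitary residues. Its only eigenvalue is $0$, with $\nu(0)=m$, and the Newton map has derivative $1-1/((m+1)n)$ there. Apart from countably many guesses, the halving time is therefore at least $cmn$. So the factor $n\,\nu(\xi)$ in Theorem \ref{thm-unitary} is needed. Likewise, neither the resolution hypothesis in the probability bound of Theorem \ref{thm-resolved} nor the shift in Theorem \ref{thm-shift} can simply be omitted.
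\end{example}

\begin{example}
Theorem \ref{thm-analytic} also applies to nonlinear eigenvalue problems without any rational approximation. Let $F$ be a bounded analytic $n\times n$ matrix function on $D(\xi,2\rho)$, singular at $\xi$ and invertible at some $z\in\Db(\xi,\rho)$. Then $\det F$ satisfies \eqref{eq-growth} with
\[
k=\max\big\{2,\;n\log\big(\|F(z)^{-1}\|\sup\|F\|\big)\big\}.
\]
The good guesses need not include a large disc centred at $\xi$. For $f(z)=z(z-a)$, with $\rho=1$ and $a>0$ small, one can take $k=2$, but the basin of $0$ is the half-plane $\re z<a/2$.
\end{example}

\begin{example}
Let $p(z)=\sum_{j=0}^dp_jz^j$ with $d\ge2$, and let $\kappa\ge1$. Consider the roots $\xi$ with $|\xi|\le1$ and $|p'(\xi)|\ge\kappa^{-1}\sum_j|p_j|$. Put $\rho=(1+1/d-|\xi|)/2$. On $D(\xi,2\rho)$ we have $|p|\le e\sum_j|p_j|$, and the maximum of $|p|$ on $\Db(\xi,\rho)$ is at least $|p'(\xi)|/(2d)$. So \eqref{eq-growth} holds with $k=\log(2ed\kappa)$. Let $K=K(k)$.

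Draw a guess from $\Db(0,1+1/(2d))$ with density proportional to $(1+1/d-|z|)^{-2}$. This weight has integral at most $Cd$, and it is at least $(3\rho)^{-2}$ on $\Db(\xi,\rho)$. By Theorem \ref{thm-analytic}, each of these roots attracts the guess, at the rate stated there, with probability at least $c/(dK)$. Hence, for $\eps\le1/2$, all of them are approximated to within $\eps$, with probability at least $1-1/d$, in
\[
O\big(dK^2\log d\,\log(1/\eps)\big)
\]
undamped Newton steps in total. This is nearly linear in $d$ when $\kappa$ is polynomial in $d$. Nearly linear counts were observed experimentally in \cite{RSS}, for adaptively chosen guesses. Discs of the same shape, with local approximations of logarithmic degree, are used in Moroz's root-finding algorithm \cite{Mo}; here the approximations occur only in the proof.
\end{example}

\begin{thebibliography}{99}

\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, arXiv:1912.08805.

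\bibitem{BHJ} P. Basavaraju, S. Hadimani and S. Jayaraman, Spectral bounds for certain special type of rational matrices, arXiv:2302.02894.

\bibitem{BHJ2} P. Basavaraju, S. Hadimani and S. Jayaraman, Bounds on the moduli of eigenvalues of rational matrices, arXiv:2306.14776.

\bibitem{BAS} T. Bilarev, M. Aspenberg and D. Schleicher, On the speed of convergence of Newton's method for complex polynomials, \emph{Math. Comp.} 85 (2016), 693--705.

\bibitem{BN} D. A. Bini and V. Noferini, Solving polynomial eigenvalue problems by means of the Ehrlich--Aberth method, \emph{Linear Algebra Appl.} 439 (2013), 1130--1149.

\bibitem{BNS} D. A. Bini, V. Noferini and M. Sharify, Locating the eigenvalues of matrix polynomials, arXiv:1206.3632.

\bibitem{GT} S. G\"uttel and F. Tisseur, The nonlinear eigenvalue problem, \emph{Acta Numer.} 26 (2017), 1--94.

\bibitem{HSS} J. Hubbard, D. Schleicher and S. Sutherland, How to find all roots of complex polynomials by Newton's method, \emph{Invent. Math.} 146 (2001), 1--33.

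\bibitem{La} P. Lancaster, \emph{Lambda-Matrices and Vibrating Systems}, Pergamon Press, 1966.

\bibitem{Ma} A. Manning, How to be sure of finding a root of a complex polynomial using Newton's method, \emph{Bol. Soc. Brasil. Mat.} 22 (1992), 157--177.

\bibitem{Mi} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.

\bibitem{Mo} G. Moroz, New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems, \emph{Proceedings of FOCS 2021}.

\bibitem{Pr} F. Przytycki, Remarks on the simple connectedness of basins of sinks for iterations of rational maps, \emph{Banach Center Publ.} 23 (1989), 229--235.

\bibitem{RSS} M. Randig, D. Schleicher and R. Stoll, Newton's method in practice, II: The iterated refinement Newton method and near-optimal complexity for finding all roots of some polynomials of very large degrees, \emph{J. Comput. Appl. Math.} 437 (2024).

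\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{SEM} Y. Saad, M. El-Guide and A. Miedlar, A rational approximation method for the nonlinear eigenvalue problem, arXiv:1901.01188.

\bibitem{Sch} D. Schleicher, On the efficient global dynamics of Newton's method for complex polynomials, \emph{Nonlinearity} 36 (2023); arXiv:1108.5773.

\end{thebibliography}

\end{document}
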